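\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\lost}{\mathit{lost}}

\begin{document}

\title{A Near-Optimal Deterministic Algorithm for Finding Small Mixed Champions in Tournaments and Zero-Sum Games with Bounded Integer Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A round-robin tournament need not have an unbeaten player, but it always has a probability distribution over the players that nobody beats on average. Such a mixed champion, also known as a maximal lottery, is an equilibrium of the associated zero-sum game. We ask how many matches a deterministic algorithm must play to find one, when at most $k$ of the $n$ players occur in mixed champions. For $k=1$ the answer is $\Theta(n)$. For larger fixed $k$, near-linear randomized algorithms are known, but to our knowledge no subquadratic deterministic one was.

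We determine the exponent for every fixed $k\ge2$ when matches end in a win, a draw or a loss, or more generally with a bounded integer margin: $\Omega(n^{2-1/k})$ matches are necessary and $O(n^{2-1/k}\log^{1/k}n)$ suffice. The same bounds hold for $n\times n$ zero-sum games with bounded integer payoffs whose optimal strategies together use at most $k$ rows and $k$ columns. The algorithm uses a fixed seed that works for all inputs, whose existence we prove by the probabilistic method. Without draws, the exponent is $3/2$ for $k=3$, $5/3$ for $k=5$, and $2-(1+o(1))/k$ as $k$ grows. For tournaments with arbitrary real margins we prove the weaker upper bound $O(n^{2-1/(k^2+1)}\log n)$.
\end{abstract}
\begin{IEEEkeywords}
Tournament Graph, Maximal Lottery, Bipartisan Set, Zero-Sum Game, Deterministic Query Complexity.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}
A round-robin \emph{tournament} on a set $V$ of $n$ players is described by a skew-symmetric matrix $A$, where $A[u,v]=-A[v,u]$ is the \emph{margin} by which $u$ beats $v$. Margins in $\{-1,1\}$ give a tournament graph, and margins in $\{-1,0,1\}$ allow draws. Reading one margin is an \emph{arc lookup}. Lookups are the resource we want to save.

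Beretta, Nardini, Trani and Venturini~\cite{BNTV} showed that a Copeland champion of a tournament graph, a player with the fewest losses, can be found with $O((\ell+1)n)$ lookups when it loses $\ell$ matches. Their algorithm is a deterministic elimination tournament, and they proved that randomization cannot improve this bound.

When $\ell>0$, somebody beats their champion. The classical remedy is to select a \emph{lottery}, that is, a probability distribution $p$ over the players. Write $A[p,v]=\sum_u p_uA[u,v]$. We call $p$ a \emph{mixed champion} if $A[p,v]\ge0$ for every player $v$. The minimax theorem guarantees that one exists. A player is \emph{essential} if some mixed champion gives it positive probability.

We parametrize the problem by the number $k$ of essential players. If $k=1$, one player beats everybody and a knock-out tournament finds it. For any $k$, the $kn$ or fewer matches of the essential players certify the answer. However, there are about $n^k$ possible supports, so eliminating them one at a time is no better than playing all the matches, already for $k=2$. We show that supports can be eliminated in bulk, and we determine the polynomial factor that this saves.

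\subsubsection*{Contributions}
Throughout, $k$ is fixed and hidden constants may depend on it.
\begin{itemize}
\item For $k\ge2$ and integer margins of absolute value at most a known $W$, a deterministic algorithm finds all mixed champions with $O(Wn^{2-1/k}\log^{1/k}n)$ lookups, without knowing $k$ (Theorem~\ref{thm:main}). Conversely, $\Omega(n^{2-1/k})$ lookups are needed even for $W=1$, and even to name one essential player (Theorem~\ref{thm:lb}). Randomized algorithms need only $n\,\mathrm{polylog}\,n$ lookups~\cite{MBJR}, so the advantage of randomization approaches a factor of $n$ as $k$ grows.

\item The same two bounds hold for $n\times n$ zero-sum games with integer payoffs bounded by $W$ and at most $k$ essential rows and $k$ essential columns (Theorem~\ref{thm:games}). The case $k=1$ is the strict saddlepoint problem, known since 1991 to need only $O(n)$ lookups~\cite{BCFSSS,BV}.

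\item Without draws, we prove that the exponent is $3/2$ for $k=3$ and $5/3$ for $k=5$. For large $k$, our upper and lower exponents are both $2-(1+o(1))/k$ (Theorem~\ref{thm:nodraw}). For arbitrary real margins we give a deterministic algorithm with $O(n^{2-1/(k^2+1)}\log n)$ lookups in $O(\log n)$ batches (Theorem~\ref{thm:real}).
\end{itemize}
These are bounds on lookups. The main algorithm runs in polynomial time once it is given a good seed. Almost every seed is good for all inputs simultaneously, but we do not construct one efficiently.

\subsubsection*{Application Scenarios}
Mixed champions are used to aggregate cyclic preferences in voting~\cite{Fishburn}, in learning from duels~\cite{DHSSZ}, and in training language models from pairwise feedback~\cite{Munos}. A lookup may then be a poll, an experiment or a model inference. A deterministic bound remains valid when the outcome of a match may depend on which matches were played before it. The usual analysis of a randomized algorithm assumes that all outcomes are fixed in advance.

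\smallskip
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lb} proves the lower bound and Section~\ref{sec:alg} the upper bound. Section~\ref{sec:gen} treats three variants, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}
Mixed champions are the \emph{maximal lotteries} of Fishburn~\cite{Fishburn}, and the essential players form the \emph{essential set} of Dutta and Laslier~\cite{DL}. If all margins are $\pm1$, the mixed champion is unique and its support, the \emph{bipartisan set}, has odd size~\cite{LLL,FR}.

Maiti and Dey~\cite{MD} proved that computing the bipartisan set takes $\Omega(n^2)$ lookups in general. They gave a near-linear algorithm for tournaments with a small top cycle. That hypothesis is much stronger than ours, since the top cycle can contain every player when only three are essential.

A \emph{strict saddlepoint} of a matrix is an entry that is the strict minimum of its row and the strict maximum of its column. Bienstock \emph{et al.}~\cite{BCFSSS} and Byrne and Vaserstein~\cite{BV} find it deterministically with $O(n)$ lookups, and Dallant~\cite{Dallant} recently achieved deterministic $O(n)$ time.

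For larger supports, the algorithms we know of are randomized. Auger \emph{et al.}~\cite{Auger} treat binary games with a unique equilibrium. Maiti, Boczar, Jamieson and Ratliff~\cite{MBJR} find all equilibria of a real matrix with $O(nk^5\log n\log(n/\delta))$ lookups and failure probability $\delta$, for the same parameter $k$ as ours. They also prove an $\Omega(nk)$ lower bound. Their work is the closest to ours, and we borrow its view of a whole support as a single contestant. For approximate equilibria with no restriction on the support, Grigoriadis and Khachiyan~\cite{GK} showed that randomized algorithms can be near-linear while deterministic ones are quadratic.

Several of our tools are standard. An adversary that favors the less advanced player appears in the lower bound of Shen, Sheng and Wu~\cite{SSW} for kings, and our lower bound counts common neighbors in the manner of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. The algorithm uses multiplicative weights~\cite{LW}. Its analysis reconstructs an execution backwards from the final state, in the spirit of Moser's entropy compression~\cite{Moser}. Lachish, Reidl and Trehan~\cite{LRT} used the probabilistic method to choose deterministic lookups in tournaments.

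\subsubsection*{Advancements over Previous Work}
For fixed $k\ge2$, the results above leave the deterministic complexity anywhere between $n$ and $n^2$. For bounded integer payoffs we locate it within a factor $O(\log^{1/k}n)$. In particular, the near-linear bounds of~\cite{MBJR} cannot be attained deterministically, yet a polynomial saving is possible for every fixed $k$, even with real payoffs.

\section{Lower Bound}\label{sec:lb}
We first describe the certificates used throughout the article. We then give the adversary.

\subsection{Strict Lotteries}
A player $v$ \emph{refutes} a lottery $p$ if $A[p,v]<0$, or if $A[p,v]=0$ and $p_v=0$. A lottery is \emph{strict} if nobody refutes it. Let $E$ be the set of essential players, and write $A[p,q]=\sum_vq_vA[p,v]=-A[q,p]$.

\begin{lemma}\label{lem:strict}
In every tournament with real margins:
\begin{enumerate}
\item[(a)] a strict lottery exists;
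\item[(b)] the support of every strict lottery is $E$;
\item[(c)] if two lotteries have different supports, then one of them is refuted by a player in the support of the other.
\end{enumerate}
\end{lemma}
\begin{proof}
Tucker's theorem~\cite{Tucker} states that for a real skew-symmetric $A$ there is a vector $p\ge0$ with $A^Tp\ge0$ and $p+A^Tp>0$ in every coordinate. Normalizing $p$ gives (a).

A strict lottery $p$ is a mixed champion, so its support lies in $E$. If $q$ is any mixed champion, then $\sum_vq_vA[p,v]=-A[q,p]\le0$. Hence $q$ vanishes wherever $A[p,v]>0$, and in particular outside the support of $p$. This gives (b).

If (c) failed for $p$ and $q$, we would have $A[p,q]\ge0$ and $A[q,p]\ge0$. A player belonging to exactly one support makes one of these inequalities strict, which contradicts skew-symmetry.
\end{proof}

\subsection{Deterministic Lower Bound}
\begin{theorem}\label{thm:lb}
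Fix $k\ge2$. A deterministic algorithm that outputs an essential player of every tournament with margins in $\{-1,0,1\}$ and exactly $k$ essential players performs $\Omega(n^{2-1/k})$ lookups. For odd $k$, this holds even if the mixed champion is promised to be unique.
\end{theorem}

We describe the adversary in a form that we can reuse. Fix integers $q,j\ge2$ and split the players into $q$ classes of size at least $\lfloor n/q\rfloor$. Put $\varepsilon=1/(16q^2)$ and $m=\lceil\varepsilon n^{1-1/j}\rceil$. We may assume that no lookup is repeated.

A player is \emph{fresh} while it has taken part in fewer than $m$ lookups. A fresh player beats a non-fresh one with margin $1$. A lookup between two fresh players is \emph{neutral}. The answers to neutral lookups, and to lookups between two non-fresh players, are specified in each application. Note that every player takes part in at most $m$ neutral lookups.

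A set $S$ with one fresh player from each class is \emph{hidden} if no arc inside $S$ has been looked up and no player has had neutral lookups with $j$ members of $S$.

\begin{lemma}\label{lem:hidden}
For large $n$, after at most $nm/(8q)=\Omega(n^{2-1/j})$ lookups there are two disjoint hidden sets.
\end{lemma}
\begin{proof}
At most $n/(4q)$ players are not fresh, so each class has at least $n/(2q)$ fresh players. Draw two fresh players from each class, independently and uniformly. One draw lands in a given set of at most $m$ players with probability at most $2qm/n\le4q\varepsilon n^{-1/j}$.

A fresh player and its past opponents number at most $m$. So the probability that two draws coincide or have played each other is $o(1)$. The probability that some player has had neutral lookups with $j$ of the $2q$ draws is at most
\[
n(2q)^j\bigl(4q\varepsilon n^{-1/j}\bigr)^j=(8q^2\varepsilon)^j\le\tfrac14 .
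\]
If neither event occurs, the first draws and the second draws form two disjoint hidden sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $q=j=k$, and declare a draw whenever the adversary's answer is unspecified. Let $S$ be a hidden set. Complete the tournament by letting the members of $S$ win all their remaining matches against outsiders. Inside $S$, use draws if $k$ is even and a regular tournament graph if $k$ is odd. Fill in the other matches arbitrarily.

No outsider beats a member of $S$, and none draws with all $k$ members. The uniform lottery on $S$ is therefore strict, and $E=S$. For odd $k$ it is the only mixed champion, because a tournament without draws has only one~\cite{LLL,FR}.

By Lemma~\ref{lem:hidden}, after at most $nm/(8k)$ lookups the answers are consistent with two admissible inputs whose essential sets are disjoint. No output is correct for both.
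\end{proof}

\section{Near-Optimal Deterministic Algorithm}\label{sec:alg}
\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $W\ge1$ and a tournament with integer margins in $[-W,W]$, finds the essential players and the polytope of all mixed champions. For every fixed $k\ge2$, it performs $O(Wn^{2-1/k}\log^{1/k}n)$ lookups on the tournaments with at most $k$ essential players. It is not given $k$.
\end{theorem}

The algorithm needs little more than Lemma~\ref{lem:strict}(c), so we present it for an abstract problem.

\begin{definition}[Team Problem]\label{def:team}
The input is a matrix $A$ from a known class of $n\times n$ skew-symmetric integer matrices with entries in $[-W,W]$. We are given a family $\Omega$ of at most $n^d$ \emph{candidates}. Each candidate $\omega$ has a nonempty \emph{team} $S(\omega)\subseteq V$ of at most $r$ players. A known rule decides from the entries $(A[x,v])_{x\in S(\omega)}$ whether player $v$ \emph{refutes} $\omega$. On every input:
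\begin{itemize}
\item \emph{Conflict.} If two candidates have different teams, then one of them is refuted by a member of the other's team.
\item \emph{Width $w$.} If $v\notin S(\omega)$ refutes $\omega$, then some $w$ of the entries $A[x,v]$ with $x\in S(\omega)$, repetitions allowed, already force this.
\end{itemize}
The task is to find a \emph{winner}, a candidate that nobody refutes, or to report that there is none.
\end{definition}

\begin{theorem}\label{thm:team}
For fixed $r$, $d$ and $w\ge2$, the team problem can be solved deterministically with $O(Wn^{2-1/w}\log^{1/w}n)$ lookups.
\end{theorem}

In both theorems we may assume that $W\le n$ and that $n$ is large, since otherwise we can afford to read all of $A$. To \emph{scan} a player means to look up all its matches.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:team}]
We first build a list $\Omega_k$ of $n^{O(k^3)}$ lotteries, with supports of size at most $k$, that contains a strict lottery of every input with $|E|\le k$.

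The mixed champions of such an input form the polytope
\[
P=\Bigl\{p\in\mathbb{R}^E_{\ge0}:\ \textstyle\sum_x p_x=1,\ A[p,v]\ge0\ \ \forall v\Bigr\}.
\]
The inequalities $p_x\ge0$ for $x\in E$ and $A[p,v]\ge0$ for $v\notin E$ are strict at a strict lottery. They are therefore strict on the whole relative interior of $P$. That interior contains the barycenter of any $\dim P+1\le k$ affinely independent vertices. Each vertex solves a nonsingular system of $|E|$ equations with integer coefficients in $[-W,W]$. So we let $\Omega_k$ consist of all lotteries that are barycenters of at most $k$ such solutions, over all choices of at most $k$ coordinates.

Take supports as teams. By Lemma~\ref{lem:strict}(c), $\Omega_k$ defines a team problem with $r=w=k$. We solve it for $k=2,3,\dots$ until a winner appears. The last run dominates the cost. The winner's support is $E$, and scanning $E$ reveals $P$.
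\end{proof}

\subsection{Algorithm Description}
Algorithm~\ref{alg:main} plays \emph{duels}. In a duel it looks up the matches between two teams and finds a player $v$ who refutes one of the two candidates. It stores the $w$ entries that prove this.

The saving comes from recombination. If $v$ has supplied $m$ such proofs, their entries can be combined in up to about $m^w$ ways, and these combinations may refute candidates that never dueled. We will show that, for suitably chosen duels, no input can prevent this.

Set $L=\ln n$ and
\[
m=\bigl\lceil Wn^{1-1/w}L^{1/w}\bigr\rceil,\qquad Q=Knm,\qquad\theta=L^{-2},
\]
where $K\ge1$ is an integer depending only on $r,d,w$ that we fix later.

A \emph{mark on $v$} is a triple $(x,v,a)$ recording that $A[x,v]=a$. A \emph{ticket on $v$} is a multiset $\tau$ of $w$ marks on $v$. Let $R(\tau)$ be the set of candidates $\omega$ such that $v\notin S(\omega)$, every mark of $\tau$ has $x\in S(\omega)$, and these marks force $v$ to refute $\omega$.

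The \emph{state} $s$ is the multiset union of the tickets collected so far. It does not record the order of the marks or how they were grouped into tickets. Let $c_v$ be the number of marks on $v$ divided by $w$. Let $\lost_s(\omega)$ be the number of players $v$ such that $\omega\in R(\tau)$ for some ticket $\tau\subseteq s$ on $v$. Here $\tau$ may mix marks from different duels. The \emph{weight} of a candidate is
\[
\phi_s(\omega)=2^{-\lost_s(\omega)}\prod_{v\in S(\omega)}\exp\Bigl(-\frac{Lc_v}{m+c_v}\Bigr).
\]
The first factor penalizes known refutations. The second spreads the duels over many players.

For the family $\Al$ of alive candidates, define
\[
Z=\sum_{\omega\in\Al}\phi_s(\omega),\qquad\mu_{\Al,s}(\omega)=\phi_s(\omega)/Z\quad(\omega\in\Al).
\]
Let $\nu(v)$ be the probability under $\mu_{\Al,s}$ that $v\in S(\omega)$.

The algorithm has a fixed \emph{seed} $(\xi_1,\dots,\xi_Q)\in[0,1)^Q$. To select a pair of candidates from a distribution using $\xi_t$, it lists the pairs in a fixed order, assigns them consecutive subintervals of $[0,1)$ whose lengths are their probabilities, and takes the pair whose interval contains $\xi_t$. All other choices follow any fixed rule.

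\begin{algorithm}[t]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{FindWinner}{$\Omega,\xi_1,\dots,\xi_Q$}
\State $\Al=\Omega$;\quad $U=\emptyset$;\quad $s=\emptyset$
\For{$t=1,\dots,Q$}
 \While{some $v\notin U$ has $\nu(v)>\theta$}
  \State scan $v$ and add it to $U$
  \State delete from $\Al$ the candidates that $v$ refutes
  \For{each $\omega\in\Al$ with $S(\omega)\subseteq U$}
   \State \textbf{if} $\omega$ is a winner \textbf{then return} $\omega$\label{line:ret}
   \State delete $\omega$ from $\Al$
  \EndFor
  \State \textbf{if} $\Al=\emptyset$ \textbf{then return} ``none''
 \EndWhile
 \State using $\xi_t$, select $(\omega,\omega')$ from $\mu_{\Al,s}\times\mu_{\Al,s}$\label{line:sel}
 \Statex \hspace{4.2em}conditioned on $S(\omega)\cap S(\omega')\subseteq U$
 \State look up all arcs between $S(\omega)$ and $S(\omega')$
 \State find $v_t$ in one team refuting the other candidate
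 \State add to $s$ a ticket $\tau_t$ on $v_t$ that proves this
\EndFor
\State \Return ``none''
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}
We first check that each duel is well defined. At line~\ref{line:sel}, every player outside $U$ has $\nu(v)\le\theta$. The conditioning event thus has probability at least $1-r\theta\ge1/2$.

Every alive team has a member outside $U$, so the two selected teams differ. By the conflict property, some $v_t$ in one team refutes the other candidate. That candidate is alive, so $v_t\notin U$. The conditioning then shows that $v_t$ is not in the refuted candidate's team, and the width property supplies the ticket $\tau_t$.

At line~\ref{line:ret} the whole team has been scanned, so the test needs no further lookup. Any returned candidate is a winner. Call a run \emph{failing} if the input has a winner but the algorithm returns ``none''. The following lemma is the core of the proof.

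\begin{lemma}\label{lem:seed}
For a suitable $K$ and large $n$, a uniformly random seed has probability at most $2^{-Q}$ of producing a failing run on some input.
\end{lemma}

In round $t$, let $\Al_t$ be the alive family after the scans, and let $s_t$ be the state after the duel. The duel is selected using $\mu_t=\mu_{\Al_t,s_{t-1}}$, whose player marginals we call $\nu_t$. Put $\mu_t^+=\mu_{\Al_t,s_t}$. Let $n_t$ be the value of $c_{v_t}$ just before the duel. Finally, define
\[
\Lambda=(r+d)L,\qquad g(c)=\frac{Lm}{(m+c)(m+c+1)}\le1 .
\]
Increasing $c_v$ from $c$ to $c+1$ multiplies the factor of $v$ in $\phi_s$ by $e^{-g(c)}$.

\begin{lemma}\label{lem:budget}
On an input with a winner, every run satisfies:
\begin{enumerate}
\item[(a)] there are $O(L^3)$ scans;
\item[(b)] $\sum_t\nu_t(v_t)\,g(n_t)\le2\Lambda$;
\item[(c)] $\sum_\omega\mu_t^+(\omega)\,\lost_{s_t}(\omega)\le2\Lambda$ for every $t$.
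\end{enumerate}
\end{lemma}
\begin{proof}
Weights never increase and $\Al$ only shrinks. A winner stays alive until the algorithm returns. It has $\lost_s=0$, so its weight is at least $n^{-r}$. Thus $Z$ is nonincreasing and $n^{-r}\le Z\le n^d$. In particular, $\ln Z$ drops by at most $\Lambda$ in total.

(a) Split the run into at most $\Lambda+1$ stages, in each of which $Z$ stays within a factor $e$ of its value at the start of the stage. A player scanned during a stage had $\nu(v)\ge\theta/e$ at its start. Since $\sum_v\nu(v)\le r$, each stage has at most $er/\theta$ scans.

(b) Duel $t$ multiplies the weight of every candidate whose team contains $v_t$ by at most $e^{-g(n_t)}\le1-g(n_t)/2$. So $\ln Z$ drops by at least $\nu_t(v_t)g(n_t)/2$.

(c) The entropy of $\mu_t^+$ is at most $dL$. It also equals $\ln Z+\mathbb{E}[-\ln\phi_{s_t}]$, which is at least $-rL+(\ln2)\,\mathbb{E}[\lost_{s_t}]$.
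\end{proof}

A failing run keeps a winner alive throughout, so it plays all $Q$ duels. Its \emph{schedule} lists, for every scan, the round, the player and the margins read. Its \emph{record} consists of the schedule and the ticket sequence $\tau_1,\dots,\tau_Q$.

The schedule alone determines every $\Al_t$. Indeed, $\Al_t$ consists of the candidates that no scanned player refutes and whose teams are not entirely scanned. The record therefore determines $\mu_t$, $\nu_t$, $\mu_t^+$ and the distribution used at line~\ref{line:sel}.

Call a record \emph{failing} if it belongs to a failing run for some seed and some input. We take a union bound over failing records. The next two lemmas group them by their final state.

\begin{lemma}\label{lem:back}
Fix a schedule and a state $s$. Summing over the failing records with this schedule and with $s_Q=s$,
\[
\sum\ \prod_{t=1}^Q\mu_t^+(R(\tau_t))\le(2r^w\Lambda)^Q .
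\]
\end{lemma}
\begin{proof}
Let $P_t(s)$ be the sum of $\prod_{i\le t}\mu_i^+(R(\tau_i))$ over the distinct prefixes $(\tau_1,\dots,\tau_t)$ of failing records that have this schedule and $s_t=s$. For $t=0$ this is at most $1$. Removing the last ticket gives
\[
P_t(s)\le\sum_{\tau\subseteq s}\mu_{\Al_t,s}(R(\tau))\,P_{t-1}(s-\tau),
\]
where $\tau$ ranges over distinct tickets.

Suppose $P_t(s)>0$, so that $(\Al_t,s)$ occurs in a failing run. The marks in $s$ then agree with one input. Hence, for fixed $\omega$ and $v$, at most $r^w$ tickets $\tau\subseteq s$ on $v$ have $\omega\in R(\tau)$. There are none unless $v$ is counted in $\lost_s(\omega)$. By Lemma~\ref{lem:budget}(c),
\[
\sum_{\tau\subseteq s}\mu_{\Al_t,s}(R(\tau))\le r^w\sum_\omega\mu_{\Al_t,s}(\omega)\lost_s(\omega)\le2r^w\Lambda .
\]
Induction on $t$ completes the proof.
\end{proof}

To count the states, define
\[
\gamma(c)=1+\Bigl(\frac{Wn}{m+c+1}\Bigr)^w,\qquad\Gamma(s)=\prod_{v\in V}\prod_{i=0}^{c_v-1}\gamma(i).
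\]

\begin{lemma}\label{lem:states}
Summing over all states with $\sum_vc_v=Q$, we have $\sum_s1/\Gamma(s)\le\bigl(4(4e^2)^w\bigr)^Q$.
\end{lemma}
\begin{proof}
There are at most $3Wn$ possible marks on a player. For $c\ge1$, the number of multisets of $wc$ such marks is at most
\[
\binom{3Wn+wc}{wc}\le\Bigl(2e\Bigl(1+\frac{Wn}{c}\Bigr)\Bigr)^{wc}.
\]
Since $\gamma$ is decreasing and $1+z^w\ge((1+z)/2)^w$ for $z\ge0$,
\[
\prod_{i=0}^{c-1}\gamma(i)\ge\Bigl(\frac12\Bigl(1+\frac{Wn}{m+c}\Bigr)\Bigr)^{wc}.
\]
The ratio of these two bounds is at most $(4e)^{wc}(1+m/c)^{wc}\le(4e)^{wc}e^{wm}$. The last bound also covers $c=0$. So the states with a given vector $(c_v)$ contribute at most $(4e)^{wQ}e^{wnm}\le(4e^2)^{wQ}$. There are at most $2^{Q+n}\le4^Q$ such vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Fix a failing record. A seed can produce it, on any input, only if the following holds for every $t$: of the two candidates that $\xi_t$ selects from the distribution determined by the record, one lies in $R(\tau_t)$ and the team of the other contains $v_t$.

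These events involve different coordinates of the seed, so they are independent. The conditioning and the order of the pair each cost a factor $2$. Hence the $t$-th event has probability at most $4\nu_t(v_t)\mu_t(R(\tau_t))$.

If $\omega\in R(\tau_t)$, then $v_t\notin S(\omega)$, and adding $\tau_t$ raises $\lost(\omega)$ by at most one. Its weight at most halves, while $Z$ does not increase. So $\mu_t(R(\tau_t))\le2\mu_t^+(R(\tau_t))$, and the probability that the seed can produce the record is at most
\begin{equation}\label{eq:record}
8^Q\prod_{t=1}^Q\nu_t(v_t)\prod_{t=1}^Q\mu_t^+(R(\tau_t)).
\end{equation}

We next bound the first product in terms of the final state. The choice of $m$ gives $(Wn/m)^w\le n/L$. As $w\ge2$,
\[
\gamma(c)\le1+\frac nL\cdot\frac{m^2}{(m+c+1)^2}\le1+\frac{nm}{L^2}\,g(c).
\]
Using $\nu_t(v_t)\le\theta$ and Lemma~\ref{lem:budget}(b), we obtain
\[
\frac1Q\sum_t\nu_t(v_t)\gamma(n_t)\le\theta+\frac{2\Lambda}{KL^2}=\frac\eta L,
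\]
where $\eta=1/L+2(r+d)/K$. Now $\prod_t\gamma(n_t)=\Gamma(s_Q)$, so the inequality of arithmetic and geometric means yields
\begin{equation}\label{eq:nu}
\prod_{t=1}^Q\nu_t(v_t)\le\frac{(\eta/L)^Q}{\Gamma(s_Q)} .
\end{equation}

One scan has at most $Qn(3W)^n$ descriptions. By Lemma~\ref{lem:budget}(a), failing runs have at most $\exp(O(nL^4))$ schedules. This is at most $2^Q$ for large $n$, because $Q\ge n^{3/2}$.

Substitute~\eqref{eq:nu} into~\eqref{eq:record}. Sum over ticket sequences by Lemma~\ref{lem:back}, over final states by Lemma~\ref{lem:states}, and then over schedules. The total is at most
\[
\Bigl(8\cdot\frac\eta L\cdot2r^w\Lambda\cdot4(4e^2)^w\cdot2\Bigr)^Q=(C\eta)^Q,
\]
where $C=128(4e^2r)^w(r+d)$. Choose $K\ge8C(r+d)$. Once $L\ge4C$, we have $C\eta\le1/2$.
\end{proof}

\subsection{Complexity}
\begin{proof}[Proof of Theorem~\ref{thm:team}]
By Lemma~\ref{lem:seed}, some seed has no failing run on any input. Fix such a seed. Algorithm~\ref{alg:main} is then deterministic and correct.

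If the number of scans exceeds the bound of Lemma~\ref{lem:budget}(a), there is no winner, and we stop and say so. The scans thus cost $O(nL^3)$ lookups on every input. The duels cost at most $r^2Q$. The total is $O(nm)=O(Wn^{2-1/w}\log^{1/w}n)$.
\end{proof}

\subsection{Implementation Details}
For the lotteries in $\Omega_k$, each round enumerates the candidates and their pairs using $n^{O(1)}$ operations on real numbers. The seed depends only on $n$, $k$ and $W$, so it can be chosen once and published. Moreover, there are finitely many decision trees for these parameters. One that meets our bound can be found by exhaustive search before any lookup is made. We do not know how to carry out this preprocessing deterministically in polynomial time.

\section{Generalizations of the Problem}\label{sec:gen}
We now turn to zero-sum games that need not be symmetric, to tournaments without draws, and to real margins.

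\subsection{Zero-Sum Games}\label{sec:games}
Let $M$ be an $n\times n$ payoff matrix in which the row player maximizes. A row or column is \emph{essential} if some optimal strategy uses it.

\begin{theorem}\label{thm:games}
Fix $k\ge2$, and consider games with at most $k$ essential rows and at most $k$ essential columns. For integer payoffs in $[-W,W]$ with $W\ge1$ known, all equilibria can be found deterministically with $O(Wn^{2-1/k}\log^{1/k}n)$ lookups, without knowing $k$. Finding one equilibrium deterministically requires $\Omega(n^{2-1/k})$ lookups, even if $W=1$ and the equilibrium is unique.
\end{theorem}
\begin{proof}
Regard the $2n$ rows and columns as players. For a row $u$ and a column $v$, put $A[u,v]=-A[v,u]=M[u,v]$. All other margins are zero.

A candidate is a triple $(x,y,\lambda)$, where $x$ is a distribution on at most $k$ rows, $y$ is a distribution on at most $k$ columns, and $\lambda$ is a number. Its team is the union of the two supports. A column $v$ refutes it if $(x^TM)_v<\lambda$, or if equality holds and $y_v=0$. A row $u$ refutes it if $(My)_u>\lambda$, or if equality holds and $x_u=0$. The width is $k$.

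Suppose that neither of $(x,y,\lambda)$ and $(x',y',\lambda')$ is refuted by a member of the other's team. Then
\[
\lambda\le x^TMy'\le\lambda'\le x'^TMy\le\lambda .
\]
A player in exactly one of the two teams would make one of these inequalities strict. So the teams are equal, which proves the conflict property.

A winner is an equilibrium of value $\lambda$. By the strict complementarity theorem of Bohnenblust, Karlin and Shapley~\cite{BKS}, there is an optimal $x$ that uses every essential row and earns more than the value against every inessential column. The symmetric statement holds for $y$. These strict inequalities persist on the relative interiors of the two polytopes of optimal strategies.

The optimal pairs $(x,\lambda)$ form a face of the polyhedron in which $x$ is a distribution on the essential rows and $(x^TM)_v\ge\lambda$ for all $v$. Its vertices solve nonsingular systems of at most $k+1$ equations with integer coefficients in $[-W,W]$. The same holds for $(y,\lambda)$. Taking barycenters as in the proof of Theorem~\ref{thm:main}, we obtain $n^{O(k^3)}$ candidates that include a winner whenever the hypothesis holds.

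By the conflict property, all winners have the same team, namely the essential rows and columns. We apply Theorem~\ref{thm:team} for $k=2,3,\dots$ until a winner appears. Scanning its team determines all equilibria.

For the lower bound, use the adversary of Section~\ref{sec:lb} on the $2n$ players, with $k$ classes of rows, $k$ classes of columns, and $j=k$. Answer $0$ whenever the answer is unspecified. A hidden set consists of $k$ rows $I$ and $k$ columns $J$. Let $M[I,J]$ be a cyclic shift matrix minus the identity. Fill the other unread entries with $1$ in the rows $I$, with $-1$ in the columns $J$, and with $0$ elsewhere.

The uniform distributions on $I$ and $J$, together with $\lambda=0$, form a winner. Every optimal $x$ is supported on $I$ and satisfies $x_{i-1}\ge x_i$ cyclically, so it is uniform. The same holds for $y$. Lemma~\ref{lem:hidden} now gives two inputs, consistent with the answers, whose unique equilibria differ.
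\end{proof}

\subsection{Tournaments Without Draws}
When all margins are $\pm1$, an outsider can refute a lottery without playing its whole support. This lowers the width, although for large $k$ it does so only slightly.

\begin{theorem}\label{thm:nodraw}
Fix an odd $k\ge3$, and put
\[
w=\max\{2,k-2\},\qquad j=\max\Bigl\{\frac{k+1}2,\bigl\lceil k-9\sqrt k\,\bigr\rceil\Bigr\}.
\]
On tournaments with margins $\pm1$ and at most $k$ essential players, the mixed champion can be found deterministically with $O(n^{2-1/w}\log^{1/w}n)$ lookups, and $\Omega(n^{2-1/j})$ lookups are necessary. In particular, $j=w$ for $k=3$ and $k=5$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $p$ be the mixed champion and suppose that $|E|>1$. We use the known fact that $p_x\le1/3$ for all $x$~\cite{FR}, and recall its proof. Since $A[p,p]=0$, we have $A[p,v]=0$ for all $v\in E$. Fix $x\in E$. Let $X$ be the essential players that $x$ beats and $Y$ those that beat $x$. Then $p(X)=p(Y)=(1-p_x)/2>0$, and
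\[
0=\sum_{v\in X}p_vA[p,v]\ge p_x\,p(X)-p(Y)\,p(X).
\]
Hence $p_x\le(1-p_x)/2$.

We may therefore restrict $\Omega_k$ to point masses and to lotteries with a support of odd size and all probabilities at most $1/3$. An outsider refutes such a lottery exactly when it beats a set of probability at least $1/2$. For a support of size $3$, any two members form such a set. For a support of size $h\ge5$, any $h-1$ members have probability at least $2/3$. Dropping the lightest of them leaves at least $\frac23\cdot\frac{h-2}{h-1}\ge\frac12$. So the width is at most $w$, and Theorem~\ref{thm:team} applies.

\emph{Lower bound.} Suppose that we have two tournament graphs $T$ and $H$ on the same $q\le k$ vertices, with these properties:
\begin{itemize}
\item the mixed champion $p$ of $T$ has full support;
\item for every vertex $i$, any set of fewer than $j$ vertices, taken from $i$ and the vertices that $i$ beats in $H$, has probability less than $1/2$ under $p$.
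\end{itemize}
Run the adversary with one class per vertex. Answer neutral lookups between different classes according to $H$, and all other unspecified lookups arbitrarily. Given a hidden set $S$, place $T$ on it and let its members win their remaining matches against outsiders. An outsider beats members of $S$ only in neutral lookups, so the set that it beats has probability less than $1/2$. Thus $p$ is strict and $E=S$. Lemma~\ref{lem:hidden} gives the bound $\Omega(n^{2-1/j})$.

If $j=(k+1)/2$, let $T=H$ be a regular tournament on $k$ vertices.

Otherwise $k>81$. Let $h$ be the largest odd integer with $h^2+2h-6\le k$, so that $h\ge5$. To obtain $T$, take a regular tournament on $3h-6$ vertices and replace $h$ of them by regular tournaments on $h$ vertices each. Give mass $1/h$ to each of the $h^2$ new vertices, whose set we call $F$. Give mass $1$ to each of the other $2h-6$ vertices. After normalization this is the mixed champion of $T$. Half of the total mass is $3h/2-3$.

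To obtain $H$, split the vertices of mass $1$ into sets $X$ and $Y$ of sizes $h-4$ and $h-2$. Put a regular tournament on each of $F$, $X$ and $Y$. Let all of $F$ beat $X$, all of $X$ beat $Y$, and all of $Y$ beat $F$.

A vertex of $F$, together with those it beats, has mass $3h/2-4+1/(2h)$. For a vertex of $X$ this mass is $3h/2-7/2$. Both are less than half of the total. A vertex of $Y$, together with those it beats, has mass $(h-1)/2$ outside $F$. To reach half of the total it needs at least $h^2-5h/2$ vertices of $F$.

Finally, the maximality of $h$ gives $k<h^2+6h+2$. Hence $h^2-5h/2>k-9h\ge k-9\sqrt k$, which proves the second property.
\end{proof}

\subsection{Probabilistic and Batched Version}
In the probabilistic tournaments of~\cite{BNTV}, a lookup returns the probability $p_{u,v}$ that $u$ beats $v$. The margins $p_{u,v}-p_{v,u}$ are then real numbers, and Lemma~\ref{lem:states} no longer applies. A simpler algorithm still saves a polynomial factor. It also makes its lookups in few parallel batches.

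\begin{theorem}\label{thm:real}
Fix $k\ge1$. In a tournament with real margins and at most $k$ essential players, all mixed champions can be found deterministically with $O(n^{2-1/(b+1)}\log n)$ lookups in $O(\log n)$ batches, where $b=k^2$. The same holds with $b=2k^2$ for all equilibria of a real $n\times n$ zero-sum game with at most $k$ essential rows and $k$ essential columns.
\end{theorem}
\begin{proof}
We eliminate teams instead of candidates. Teams have at most $r$ players, with $r=k$ for tournaments and $r=2k$ for games. Say that $S$ \emph{survives} $S'$ if some candidate with team $S$ is refuted by no member of $S'$. Candidates are now arbitrary lotteries, or arbitrary triples as in Section~\ref{sec:games}. Survival depends on at most $b$ arcs between $S$ and $S'$, which we call their \emph{block}.

By the conflict property, of two distinct teams at most one survives the other. The essential team survives every team. It therefore suffices to eliminate a constant fraction of any $N\ge2$ alive teams with one batch of $O(n^{2-1/(b+1)})$ lookups. After $O(\log n)$ batches only the essential team remains, and we scan it.

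Let $\rho=n^{-1/(b+1)}$ and $\beta=\rho^b/(800r)$. A player is \emph{heavy} if it lies in more than $\beta N$ alive teams. There are at most $r/\beta$ heavy players, and scanning them costs $O(n\rho^{-b})=O(\rho n^2)$ lookups. Let $B(S,S')$ be the set of arcs in the block of $S$ and $S'$ that have no heavy endpoint.

Let $G$ contain each pair of players independently with probability $\rho$. For distinct alive teams, define
\[
X(S,S')=\rho^{-|B(S,S')|}\,\mathbf{1}[B(S,S')\subseteq G].
\]
Let $D(S)$ be the average of $X(S,S')$ over the alive $S'\ne S$. Then $\mathbb{E}D(S)=1$.

The covariance of $X(S,S')$ and $X(S,S'')$ is at most $\rho^{-b}$. It is zero unless $S''$ contains a non-heavy member of $S\cup S'$. For fixed $S$ and $S'$, at most $2r\beta N\le4r\beta(N-1)$ teams do so. Hence $\operatorname{Var}D(S)\le4r\beta\rho^{-b}=1/200$, and the quantity
\[
\frac{100}N\sum_S(D(S)-1)^2+\frac{|G|}{\rho n^2}
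\]
has expectation at most $1$. (For games we sample only row--column pairs and replace $\rho n^2$ by $2\rho n^2$.) Choose $G$ for which it is at most $1$. This choice needs no lookup. Then $|G|=O(\rho n^2)$, and the Cauchy--Schwarz inequality gives $\sum_S|D(S)-1|\le N/10$.

In one batch, scan the heavy players and look up $G$. Let $\mathcal{D}$ be the set of alive teams now known not to survive some other team. Whenever $X(S,S')>0$, the block of $S$ and $S'$ is known, so one of the two teams is in $\mathcal{D}$. Since $X$ is symmetric,
\[
\sum_{S\notin\mathcal{D}}D(S)\le\sum_{S\in\mathcal{D}}D(S).
\]
Therefore $N-|\mathcal{D}|\le|\mathcal{D}|+N/10$, that is, $|\mathcal{D}|\ge0.45N$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We studied the deterministic cost of finding a mixed champion when at most $k$ players are essential. For fixed $k\ge2$ and bounded integer margins, with draws allowed, it lies between $\Omega(n^{2-1/k})$ and $O(n^{2-1/k}\log^{1/k}n)$. The same holds for zero-sum games with bounded integer payoffs. The upper bound applies to any polynomial-size family of conflicting candidates with teams of bounded size, and its exponent depends only on the number of entries needed to refute one candidate.

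Four questions remain. We do not know whether the factor $\log^{1/k}n$ is necessary, or whether a good seed can be constructed in polynomial time. Without draws, our two exponents differ for $k\ge7$. Finally, for real margins the exponent lies between $2-1/k$ and $2-1/(k^2+1)$, and it is open whether unbounded precision makes the problem harder.

\end{document}
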